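\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\CP}{C_{\mathsf P}}
\newcommand{\CT}{C_{\mathsf T}}
\newcommand{\CLS}{C_{\mathsf{LS}}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Functional inequalities for\\ structured variational inference}
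\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field approximation of a strongly log-concave posterior is again strongly log-concave. We ask what survives when the approximation is allowed to depend along a graph, and we answer this question for every graph and for the Poincar\'e, Talagrand and log-Sobolev inequalities. For hierarchical families, including the star, the approximation inherits Talagrand's inequality with no smoothness assumption. The constant grows by at most the Strahler number of the hierarchy, which is $2$ for a star and at most $\log_2(d+1)$ in dimension $d$. For every hierarchy, a Gaussian posterior attains this loss up to a factor of $16$. The log-Sobolev inequality is not inherited: it can fail for a star with two leaves, and for well-conditioned posteriors the worst constant of the star approximation is of order $d$. On every non-hierarchical graph, and in particular on every tree other than a star, strong log-concavity gives no bound even on the Poincar\'e constant.
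\end{abstract}

\section{Introduction}

Consider a Bayesian model with latent variables $z=(z_1,\dots,z_d)$ and posterior $\pi\propto e^{-V}$. When sampling from $\pi$ is too expensive, variational inference (VI) replaces it by the closest member of a simpler family \citep{Blei2017}. In \emph{structured} VI \citep{Saul1995}, the family is specified by a graph $G$ on $[d]=\{1,\dots,d\}$. Let $\cC_G$ be the set of probability densities of the form $\prod_K\phi_K(z_K)$, where $K$ ranges over the cliques of $G$ and each $\phi_K\ge0$ is Borel. One then solves
\begin{equation}\tag{$\mathsf{SVI}$}\label{eq:svi}
\pi^\star\in\argmin_{\mu\in\cC_G}\kl{\mu}{\pi}\,.
\end{equation}
Variances, tail probabilities and credible sets are all reported under $\pi^\star$. It therefore matters whether $\pi^\star$ is as concentrated as the posterior it replaces. A bound on $\kl{\pi^\star}{\pi}$ says little about this, since that divergence is often of order $d$.

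For the empty graph, which gives mean-field VI, the situation is well understood. If $\pi$ is $\alpha$-log-concave, then so is $\pi^\star$ \citep[Theorem~1.1]{Lacker2024}. Thus $\pi^\star$ satisfies the log-Sobolev, Talagrand and Poincar\'e inequalities with constant $1/\alpha$, and it is an $\alpha^{-1/2}$-Lipschitz image of the standard Gaussian. These facts underlie the error bounds of \citet{Lacker2024} and the algorithm of \citet{Jiang2025}.

\citet{Sheng2025} developed a parallel theory for the star graph, in which the leaves are independent given one root variable. Under a ``root domination'' condition on $\nabla^2V$, they show that the root marginal and each leaf conditional of $\pi^\star$ are strongly log-concave. Log-concavity of these factors does not imply log-concavity of the joint law. This leads us to two questions.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Inheritance:} Which functional inequalities pass from a strongly log-concave posterior to its structured approximation?
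\item \textbf{Role of the graph:} How do the constants depend on $G$?
\end{enumerate}

\subsection{Contributions}

Write $P_3$ and $P_4$ for the paths on three and four vertices, and $C_4$ for the four-cycle. We call a graph \emph{hierarchical} if it has no induced $P_4$ or $C_4$. Such a graph comes from a rooted forest, and we write $s$ for the Strahler number of that forest; see Section~\ref{sec:families}. The table gives the worst-case constants of $\pi^\star$ over $\alpha$-log-concave posteriors, in units of $1/\alpha$. The precise statement is Theorem~\ref{thm:classification}.

\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Poincar\'e and Talagrand & Log-Sobolev\\
\hline
disjoint union of cliques & $1$ & $1$\\
any other hierarchical graph & between $s/16$ and $s$ & $\infty$\\
any non-hierarchical graph & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}

The first row is the block form of the known mean-field result. To our knowledge, the other two are new.

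\paragraph*{\textbf{Concentration for hierarchical families}}
For every hierarchical graph, Theorem~\ref{thm:talagrand} gives
\[
\cW_2^2(\nu,\pi^\star)\le\frac{2s}{\alpha}\,\kl{\nu}{\pi^\star}\qquad\text{for all }\nu\,.
\]
It needs neither smoothness of $V$ nor root domination. Marginals on cliques satisfy the inequality with $s$ replaced by $1$. For the joint law the factor $s$ cannot be improved: with a Gaussian posterior, $\pi^\star$ can \emph{overestimate} the variance of an average by a factor arbitrarily close to $s$ (Theorem~\ref{thm:gaussian}).

\paragraph*{\textbf{Loss of the log-Sobolev inequality}}
We construct a strongly log-concave posterior on $\R^3$ whose star approximation satisfies no log-Sobolev inequality (Theorem~\ref{thm:nolsi}). For each fixed condition number greater than one, the worst log-Sobolev constant of the star approximation is of order $d$, and the worst Lipschitz constant of its transport map is of order $\sqrt d$ (Theorem~\ref{thm:lsi-linear}).

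\paragraph*{\textbf{Going beyond hierarchical graphs}}
For $P_4$ and $C_4$, we give Gaussian posteriors with covariance at most $I$ for which \emph{every} nearly optimal approximation has a Poincar\'e constant as large as we please (Theorem~\ref{thm:p4c4}).

\subsection{Related work}

\paragraph*{Regularity of variational approximations}
The closest results are those of \citet{Lacker2024} and \citet{Sheng2025} described above. \citet{Ghafourpour2026} prove regularity estimates for radial approximations, and \citet{Sheng2025Stability} prove Wasserstein stability of the mean-field minimizer. For the star, that stability bound could be combined with a coupling argument in the style of \citet{Marton1996} to obtain a transport inequality, but the constant would depend on upper bounds for $\nabla^2V$. For Gaussian posteriors, mean-field VI underestimates marginal variances \citep{Margossian2023}, although it can overestimate predictive variances \citep{Odgers2026}. It never exceeds the largest directional variance of the posterior, whereas the approximations in Theorem~\ref{thm:gaussian}(ii) do.

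\paragraph*{Functional inequalities and decentralized control}
The log-Sobolev inequality implies Talagrand's inequality \citep{Otto2000}. The converse is false, by examples of \citet{Cattiaux2006} and \citet{Gozlan2012}. Theorem~\ref{thm:nolsi} shows that such measures arise as variational approximations of strongly log-concave ones. Its proof adapts the low-temperature lower bound of \citet{Chewi2024}. Our example for $P_4$ is modeled on the counterexample of \citet{Witsenhausen1968} and the quantizing strategies of \citet{Mitter1999}.

\subsection{Notation}

We identify an absolutely continuous measure with its density, and write $\mu_S$ for the marginal on the coordinates $S$. The quadratic Wasserstein distance is $\cW_2$. We use $h$, $H$ and $I(\cdot\,;\cdot)$ for differential entropy, discrete entropy and mutual information. For a density $\mu$, let $\CP(\mu)$, $\CT(\mu)$ and $\CLS(\mu)$ be the best constants in
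\[
\Var_\mu f\le\CP\,\E_\mu|\nabla f|^2,\qquad
\cW_2^2(\nu,\mu)\le2\CT\,\kl{\nu}{\mu},\qquad
\Ent_\mu f^2\le2\CLS\,\E_\mu|\nabla f|^2,
\]
where $f$ ranges over Lipschitz functions and $\nu$ over probability measures. We use the following standard facts \citep{Talagrand1996,Otto2000,Bakry2014}. One has $\CP\le\CT\le\CLS$, and $\CLS\le1/\alpha$ for an $\alpha$-log-concave measure. An $L$-Lipschitz map multiplies each constant by at most $L^2$. The constant $\CT$ of a product is the maximum over its factors.

Our standing assumption on the posterior is that it is $\alpha$-log-concave for some $\alpha>0$:
\begin{equation}\tag{\textbf{SLC}}\label{eq:slc}
\pi\propto e^{-V},\quad\text{where } V-\tfrac\alpha2|\cdot|^2:\R^d\to\R\cup\{+\infty\}\text{ is convex and lower semicontinuous.}
\end{equation}

\section{Concentration for hierarchical variational inference}\label{sec:hier}

This section contains the positive result and shows that it is sharp. The proofs are in Appendix~\ref{app:hier}.

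\subsection{Hierarchical families and their minimizers}\label{sec:families}

Let $F$ be a rooted forest on $[d]$. Write $\an(v)$ for the strict ancestors of $v$, and $D(v)$ for the set consisting of $v$ and its descendants. Joining each vertex to all of its ancestors gives a graph $G$, and the graphs obtained in this way are exactly those with no induced $P_4$ or $C_4$ \citep{Wolk1965,Golumbic1978}. Integrating out one leaf at a time shows that $\cC_G$ consists of the densities
\begin{equation}\label{eq:nested}
\mu(z)=\prod_{v=1}^d\mu_v(z_v\mid z_{\an(v)})\,.
\end{equation}
We also denote this family by $\cC_F$. The star corresponds to a tree with two levels. A model with global, group and individual parameters leads to a tree with three levels.

The \emph{Strahler number} \citep{Strahler1957} is defined from the leaves upward. A leaf has $s(v)=1$. If the largest number among the children of $v$ is $k$, then $s(v)=k$ when exactly one child attains it, and $s(v)=k+1$ otherwise. Set $s(F)=\max_vs(v)$. Then $s(F)\le\log_2(d+1)$. A complete $b$-ary tree with $k$ levels and $b\ge2$ has $s(F)=k$. A path with any number of leaves attached along it has $s(F)\le2$.

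The convexity argument of \citet[Theorem~3.2]{Sheng2025} extends directly from stars to forests. We need it in the following form.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Under \eqref{eq:slc}, problem \eqref{eq:svi} over $\cC_F$ has a unique minimizer $\pi^\star$, and
\[
\kl{\mu}{\pi}-\kl{\pi^\star}{\pi}\ge\frac\alpha2\,\cW_2^2(\mu,\pi^\star)\qquad\text{for all }\mu\in\cC_F\,.
\]
\end{lemma}

\subsection{Talagrand's inequality via a Pythagorean identity}

Lemma~\ref{lem:growth} resembles Talagrand's inequality for $\pi^\star$, with the excess objective in place of $\kl{\mu}{\pi^\star}$. The two quantities agree for certain perturbations. Call $\Gamma=\{v\}\cup\an(v)$ a \emph{root path}. The law of $z_\Gamma$ is unconstrained in \eqref{eq:nested}, and this yields an identity of the kind studied by \citet{Csiszar1975}.

\begin{lemma}[Pythagorean identity along a root path]\label{lem:pyth}
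Assume \eqref{eq:slc}. Let $\Gamma$ be a root path and $\eta$ a density on $\R^\Gamma$. Then $\mu(z)=\eta(z_\Gamma)\prod_{v\notin\Gamma}\pi^\star_v(z_v\mid z_{\an(v)})$ belongs to $\cC_F$, and
\[
\kl{\mu}{\pi}-\kl{\pi^\star}{\pi}=\kl{\eta}{\pi^\star_\Gamma}\,.
\]
\end{lemma}

The parts of $\pi^\star$ that hang off the path solve smaller problems of the same type.

\begin{lemma}[Optimality on subtrees]\label{lem:subtree}
Assume \eqref{eq:slc} and fix a vertex $v$. For $\pi^\star$-almost every $z_{\an(v)}$, the conditional law of $z_{D(v)}$ under $\pi^\star$ is the minimizer of \eqref{eq:svi} for the subtree on $D(v)$ and some $\alpha$-log-concave target.
\end{lemma}

These lemmas lead to our main positive result.

\begin{theorem}[Talagrand's inequality for $\pi^\star$]\label{thm:talagrand}
Under \eqref{eq:slc}, the minimizer over $\cC_F$ satisfies
\[
\CP(\pi^\star)\le\CT(\pi^\star)\le\frac{s(F)}{\alpha}\,.
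\]
Moreover, $\CT(\pi^\star_K)\le1/\alpha$ for every clique $K$.
\end{theorem}

In the proof, removing a whole root path costs $1/\alpha$, however long the path is. The remaining subtrees are conditionally independent, so only the worst of them matters. The Strahler number counts the rounds needed to exhaust the forest.

In particular, $\Cov(\pi^\star)\preceq(s(F)/\alpha)\,I$, and every $1$-Lipschitz statistic is sub-Gaussian under $\pi^\star$ with variance proxy $s(F)/\alpha$. This holds however large $\kl{\pi^\star}{\pi}$ may be.

\subsection{Example: Gaussian posteriors}

The next lemma lets us place an example inside a larger graph.

\begin{lemma}[Induced subgraphs]\label{lem:induced}
Let $G$ be any graph on $[d]$, and let $G[S]$ be an induced subgraph. Let $\pi$ satisfy \eqref{eq:slc} on $\R^S$, and let $\gamma=\cN(0,\alpha^{-1}I)$ on the other coordinates. Problem \eqref{eq:svi} has the same infimum for $(G,\pi\otimes\gamma)$ as for $(G[S],\pi)$. If the first problem has a minimizer, so does the second. If $\eta$ solves the second, then $\eta\otimes\gamma$ solves the first.
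\end{lemma}

\begin{theorem}[Variance inflation]\label{thm:gaussian}
In each case below, there are a posterior $\pi=\cN(0,A^{-1})$ with $I\preceq A\preceq\kappa I$ and a unit vector $u$ with the stated property.
\begin{enumerate}[label=(\roman*)]
\item For any forest $F$ and any $\kappa>1$, we have $\Var_{\pi^\star}\langle u,Z\rangle\ge c_\kappa\,s(F)$. Here $c_\kappa>0$ depends only on $\kappa$, and one can take $c_{10}=1/16$.
\item For the complete $b$-ary tree with $s\ge2$ levels and any $\kappa>1$,
\[
\Var_{\pi^\star}\langle u,Z\rangle\ge1+(s-1)\,(1-\kappa^{-1/2})^2-o(1)\qquad\text{as }b\to\infty\,.
\]
\end{enumerate}
\end{theorem}

In both cases the true variance is at most $1$. By (i), the Strahler number gives the right order for every forest. By (ii), the bound $s/\alpha$ cannot be lowered for any value of $s$. In particular, $2/\alpha$ is the best constant valid for all stars.

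The posterior has a simple description. Each internal variable other than the root measures a contrast between its own group of leaves and the enclosing group. The approximation treats sibling groups as conditionally independent, so it reads each contrast as information about a group mean. Every level then adds spurious variance to the grand mean.

\section{Log-Sobolev constants via a low-temperature limit}\label{sec:lsi}

We now take $G$ to be the star with $n=d-1$ leaves, and write $z=(x,y)$ with root $x\in\R$ and leaves $y\in\R^n$. In this section, $V$ is $C^2$ and $\alpha$-convex with polynomial growth. The proofs are in Appendix~\ref{app:lsi}.

\subsection{The potential of the star approximation}

By \citet[Theorem~2.2]{Sheng2025}, we have $\pi^\star(x,y)\propto e^{-\Lambda(x)}q(y\mid x)$. Here $q(\cdot\mid x)$ minimizes $\int V(x,\cdot)\,\dd q+\int q\log q$ over product measures, and $\Lambda(x)$ is the minimum value. By \citet[Theorem~1.1]{Lacker2024}, the factors satisfy $q_i(\cdot\mid x)\propto e^{-\widehat V_i(x,\cdot)}$, where
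\[
\widehat V_i(x,y_i)=\int V(x,y)\,q_{-i}(\dd y_{-i}\mid x)\,.
\]
Substituting this into $\Lambda$ and writing $\widehat V(x)=\int V(x,y)\,q(\dd y\mid x)$, we obtain
\begin{equation}\label{eq:star-density}
\pi^\star(x,y)\propto\exp\Bigl(-\sum_{i=1}^n\widehat V_i(x,y_i)+(n-1)\,\widehat V(x)\Bigr)\,.
\end{equation}
At low temperature, these averages become evaluations at the conditional mode. A log-Sobolev inequality then forces a Polyak--\L ojasiewicz inequality for the limiting potential, as in \citet[Theorem~11]{Chewi2024}.

\begin{lemma}[Low-temperature criterion]\label{lem:lowtemp}
Let $V^{(k)}$ be $C^2$, $\alpha$-convex potentials of polynomial growth that converge locally uniformly to $V^\infty$. Suppose that, for each compact set of values of $x$, there is a $c$ with $|V^{(k)}(x,y)|\le c\,(1+|y|^2)$ for all large $k$. Put $m(x)=\argmin_yV^\infty(x,y)$ and
\[
J(x,y)=\sum_{i=1}^nV^\infty\bigl(x,y_i,m_{-i}(x)\bigr)-(n-1)\,V^\infty\bigl(x,m(x)\bigr)\,.
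\]
Let $R_k\to\infty$, and suppose that the star minimizers for the potentials $R_k^2\,V^{(k)}(\cdot/R_k)$ all satisfy $\CLS\le C<\infty$. If $J$ is $C^1$ near $z_0$, then
\[
J(z_0)-\min V^\infty\le\frac C2\,|\nabla J(z_0)|^2\,.
\]
\end{lemma}

\subsection{Failure in dimension three and growth with the dimension}

The function $J$ need not be convex, because it involves the nonlinear curve $m$ and a subtracted term. The next two theorems exploit these two features in turn.

\begin{theorem}[Talagrand without log-Sobolev]\label{thm:nolsi}
There is a $C^2$, $\frac13$-convex potential on $\R^3$ with polynomial growth whose star minimizer satisfies $\CT(\pi^\star)\le6$ and $\CLS(\pi^\star)=\infty$.
\end{theorem}

This $\pi^\star$ is not a Lipschitz image of any Gaussian measure. Nor is it log-concave, since for log-concave measures Talagrand's inequality implies a log-Sobolev inequality \citep{Otto2000}.

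An upper bound on $\nabla^2V$ restores the inequality, but not with a dimension-free constant. Let $T^\star$ be the star-separable map of \citet{Sheng2025}, which pushes $\cN(0,I)$ to $\pi^\star$. Its first component $T_1^\star$ is the increasing map from $\cN(0,1)$ to the root marginal. Its other components are the increasing maps to $q_i(\cdot\mid x)$, with $x$ the output of $T^\star_1$.

\begin{theorem}[Well-conditioned posteriors]\label{thm:lsi-linear}
Fix $\kappa>1$. If $I\preceq\nabla^2V\preceq\kappa I$, then $T^\star$ is $(1+2\kappa^2\sqrt n)$-Lipschitz. Taking the supremum over all such $V$,
\[
\frac{(\kappa-1)^2}{16\kappa^3}\,n\ \le\ \sup_V\CLS(\pi^\star)\ \le\ 9\kappa^4\,n\,.
\]
\end{theorem}

\citet[Theorem~3.5]{Sheng2025} obtain Lipschitz dependence on the root under a strengthened root domination condition. Theorem~\ref{thm:lsi-linear} removes that condition from the first-order estimate. It also shows that the order $\sqrt n$ cannot be improved by any choice of transport map. Thus the contraction theorem of \citet{Caffarelli2000} has no dimension-free analogue for $\pi^\star$ under Hessian bounds alone, although $\CT(\pi^\star)\le2$ throughout.

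\section{Going beyond hierarchical graphs}\label{sec:beyond}

It remains to treat graphs that contain an induced $P_4$ or $C_4$. The proofs are in Appendix~\ref{app:beyond}.

\subsection{The path and the cycle on four vertices}

The convexity behind Lemma~\ref{lem:growth} is not available for these graphs. We therefore state the result for approximate minimizers, which avoids any question of existence.

\begin{theorem}[No Poincar\'e bound]\label{thm:p4c4}
Let $G$ be $P_4$ or $C_4$, and let $\Delta,M>0$. There is a Gaussian $\pi$ on $\R^4$ with $\Cov(\pi)\preceq I$ such that every $\mu\in\cC_G$ with
\[
\kl{\mu}{\pi}\le\inf_{\nu\in\cC_G}\kl{\nu}{\pi}+\Delta
\]
satisfies $\CP(\mu)>M$.
\end{theorem}

In both examples, two non-adjacent variables are almost equal under $\pi$. On the path, a good approximation makes them agree by concentrating both on a few short intervals. On the cycle, their common value must label a small cell containing the other two variables. Either way, most of the mass lies on thin, poorly connected pieces.

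The same conclusion holds for every tree that is not a star. Such a tree contains an induced $P_4$, and the marginal of any $\mu\in\cC_G$ on it belongs to $\cC_{P_4}$. One can therefore use the product posterior of Lemma~\ref{lem:induced}.

\subsection{Classification of all graphs}

Let $\mathsf P(G)$ be the least $C$ such that, for every $\alpha>0$ and every $\pi$ satisfying \eqref{eq:slc}, problem \eqref{eq:svi} has a minimizer and all minimizers satisfy $\CP\le C/\alpha$. Set $\mathsf P(G)=\infty$ if there is no such $C$. Define $\mathsf T(G)$ and $\mathsf L(G)$ in the same way from $\CT$ and $\CLS$.

\begin{theorem}[Classification]\label{thm:classification}
Let $G$ be a finite graph.
\begin{enumerate}[label=(\roman*)]
\item If $G$ has no induced $P_3$, then $\mathsf P(G)=\mathsf T(G)=\mathsf L(G)=1$.
\item If $G$ has an induced $P_3$ but no induced $P_4$ or $C_4$, and $F$ is a forest that generates it, then
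\[
\frac{s(F)}{16}\le\mathsf P(G)\le\mathsf T(G)\le s(F)\qquad\text{and}\qquad\mathsf L(G)=\infty\,.
\]
\item If $G$ has an induced $P_4$ or $C_4$, then $\mathsf P(G)=\mathsf T(G)=\mathsf L(G)=\infty$.
\end{enumerate}
\end{theorem}

The posteriors used for (iii) are badly conditioned. We do not know how the Poincar\'e constant of a minimizer on a general tree grows with the dimension when the condition number is fixed.

\appendix

\section{Proofs from Section~\ref{sec:hier}}\label{app:hier}

The infimum in \eqref{eq:svi} is always finite. Indeed, the uniform law on a small cube in the interior of $\{V<\infty\}$ belongs to every $\cC_G$.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\rho$ be uniform on $(0,1)^d$. Consider Borel maps $T$ such that $T_v$ depends only on $(\xi_v,\xi_{\an(v)})$ and is nondecreasing in $\xi_v$. Call such a map \emph{admissible} if $\partial_vT_v>0$ almost everywhere for all $v$. The admissible maps form a convex set.

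A nondecreasing function $Q$ on $(0,1)$ pushes Lebesgue measure to a density $q$ if and only if $Q'>0$ almost everywhere. In that case $Q$ is strictly increasing and $q(Q)\,Q'=1$ almost everywhere. Apply this fact from the roots downward. At each step, strict monotonicity makes $\xi_{\an(v)}$ almost surely a function of $T_{\an(v)}(\xi)$. We find that $T_\#\rho$ has a density exactly when $T$ is admissible, and that this density lies in $\cC_F$. Conversely, conditional quantile functions represent each member of $\cC_F$ by an admissible map. Moreover,
\[
\Phi(T):=\kl{T_\#\rho}{\pi}=\int\Bigl(V(T)-\sum_v\log\partial_vT_v\Bigr)\,\dd\rho+\log\int e^{-V}\,.
\]
Pointwise convexity of the integrand gives, for maps with finite $\Phi$ and $t\in[0,1]$,
\begin{equation}\label{eq:strong}
\Phi\bigl((1-t)S+tT\bigr)\le(1-t)\,\Phi(S)+t\,\Phi(T)-\frac\alpha2\,t(1-t)\,\|S-T\|_{L^2(\rho)}^2\,.
\end{equation}

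Taking $t=1/2$ shows that a minimizing sequence is Cauchy in $L^2(\rho)$. Its limit $S$ has a version with the required dependence and monotonicity. By weak lower semicontinuity, $\kl{S_\#\rho}{\pi}\le\inf\Phi<\infty$. Hence $S_\#\rho$ has a density, so $S$ is admissible and optimal. For this $S$, letting $t\downarrow0$ in \eqref{eq:strong} gives
\[
\Phi(T)-\Phi(S)\ge\frac\alpha2\,\|S-T\|^2_{L^2(\rho)}\ge\frac\alpha2\,\cW_2^2(S_\#\rho,T_\#\rho)\,.
\]
This proves the inequality, and with it uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
Every density on $\R^\Gamma$ factors as $\prod_{v\in\Gamma}\eta_v(z_v\mid z_{\an(v)})$, so $\mu\in\cC_F$. Let $\ell(z_\Gamma)\in[0,\infty]$ be the divergence of $\prod_{v\notin\Gamma}\pi_v^\star(z_v\mid z_{\an(v)})$ from $\pi(\cdot\mid z_\Gamma)$. Put $c=\int e^{-\ell}\,\dd\pi_\Gamma$, which is positive because $\kl{\pi^\star}{\pi}<\infty$, and put $\hat\pi=e^{-\ell}\pi_\Gamma/c$. By the chain rule,
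\[
\kl{\mu}{\pi}=\kl{\eta}{\pi_\Gamma}+\int\ell\,\dd\eta=\kl{\eta}{\hat\pi}-\log c\,.
\]
The left side is minimized at $\eta=\pi^\star_\Gamma$. Hence $\hat\pi=\pi^\star_\Gamma$ and $-\log c=\kl{\pi^\star}{\pi}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subtree}]
Write $z=(a,b,r)$, where $a=z_{\an(v)}$, $b=z_{D(v)}$, and $r$ collects the other coordinates. By \eqref{eq:nested},
\[
\pi^\star(z)=\pi^\star(a)\,\pi^\star(b\mid a)\,\pi^\star(r\mid a)\,.
\]
We stay in $\cC_F$ if we replace the middle factor by any kernel $\eta_a$ with values in the family of the subtree.

Let $z_0$ minimize $V$, and let $\gamma=\cN(z_0,\alpha^{-1}I)$. Then $\pi\propto e^{-V_0}\gamma$ with $V_0\ge0$ convex and lower semicontinuous. Up to a finite term that does not involve $\eta$, the objective after the replacement equals
\[
\int\Bigl[\kl{\eta_a}{\gamma_{D(v)}}+\int\overline V_a\,\dd\eta_a\Bigr]\,\pi^\star(\dd a)\,,
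\qquad\text{where }\ \overline V_a(b)=\int V_0(a,b,r)\,\pi^\star(\dd r\mid a)\,.
\]
The function $\overline V_a$ is nonnegative, convex and lower semicontinuous. For almost every $a$, the bracket is finite at $\eta_a=\pi^\star(\cdot\mid a)$. For such $a$, the measure $\bar\pi_a\propto e^{-\overline V_a}\gamma_{D(v)}$ is well defined and $\alpha$-log-concave, and the bracket equals $\kl{\eta_a}{\bar\pi_a}$ plus a function of $a$.

The family of the subtree is a Borel subset of $L^1$, and the bracket is jointly Borel. For each $\epsilon>0$, the selection theorem of \citet[Proposition~7.50]{Bertsekas1978} therefore gives a universally measurable kernel that minimizes the bracket to within $\epsilon$. Since $\pi^\star$ is optimal, letting $\epsilon\downarrow0$ shows that $\pi^\star(\cdot\mid a)$ minimizes the bracket for almost every $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:talagrand}]
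For a root path $\Gamma$ and for $\eta,\mu$ as in Lemma~\ref{lem:pyth}, Lemmas~\ref{lem:growth} and~\ref{lem:pyth} give
\begin{equation}\label{eq:path}
\cW_2^2(\mu,\pi^\star)\le\frac2\alpha\,\kl{\eta}{\pi^\star_\Gamma}\,.
\end{equation}
Projecting onto $\R^\Gamma$ yields $\CT(\pi^\star_\Gamma)\le1/\alpha$. Every clique lies in a root path, so the second assertion follows.

We prove the first assertion by induction on $d$. If $F$ has several components, then $\pi^\star$ is a product over them. Lemma~\ref{lem:subtree}, the induction hypothesis and tensorization then give the claim.

Now let $F$ be a tree with $s(F)=s$, and set $\Gamma=\{v:s(v)=s\}$. This set is closed under taking ancestors, and each of its vertices has at most one child in it. Thus $\Gamma$ is a root path. If $s=1$, then $\Gamma=[d]$ and we are done. Otherwise, the complement of $\Gamma$ is a disjoint union of sets $D(v)$ with $\an(v)\subseteq\Gamma$ and $s(v)\le s-1$. Given $z_\Gamma$, these blocks are independent under $\pi^\star$, and the law of each depends only on $z_{\an(v)}$. By Lemma~\ref{lem:subtree}, the induction hypothesis and tensorization,
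\[
\CT\bigl(\pi^\star(\cdot\mid z_\Gamma)\bigr)\le\frac{s-1}{\alpha}\qquad\text{for $\pi^\star_\Gamma$-almost every }z_\Gamma\,.
\]

Let $\kl{\nu}{\pi^\star}<\infty$, and split this divergence as $k_1+k_2$, where
\[
k_1=\kl{\nu_\Gamma}{\pi^\star_\Gamma}\,,\qquad k_2=\int\kl{\nu(\cdot\mid z_\Gamma)}{\pi^\star(\cdot\mid z_\Gamma)}\,\nu_\Gamma(\dd z_\Gamma)\,.
\]
Take $\eta=\nu_\Gamma$ in \eqref{eq:path}, so that $\cW_2^2(\mu,\pi^\star)\le2k_1/\alpha$. Couple $\nu$ and $\mu$ by keeping $z_\Gamma$ fixed and coupling the conditionals optimally. This gives $\cW_2^2(\nu,\mu)\le2(s-1)k_2/\alpha$. By the triangle and Cauchy--Schwarz inequalities,
\[
\cW_2^2(\nu,\pi^\star)\le\frac2\alpha\,\Bigl(\sqrt{k_1}+\sqrt{(s-1)\,k_2}\Bigr)^2\le\frac{2s}{\alpha}\,(k_1+k_2)\,.\qedhere
\]
\end{proof}

\subsection{Proofs for the Gaussian example}

\begin{proof}[Proof of Lemma~\ref{lem:induced}]
If $\mu\in\cC_G$, then $\mu(\cdot\mid z_{S^c})\in\cC_{G[S]}$ almost surely, and
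\[
\kl{\mu}{\pi\otimes\gamma}=\kl{\mu_{S^c}}{\gamma}+\int\kl{\mu(\cdot\mid z_{S^c})}{\pi}\,\mu_{S^c}(\dd z_{S^c})\,.
\]
Also, $\eta\otimes\gamma\in\cC_G$ whenever $\eta\in\cC_{G[S]}$. All three claims follow.
\end{proof}

The next formula extends \citet[Theorem~2.10]{Sheng2025} from stars to forests. The vectors $w_v$ have the same form as the sparse Cholesky columns of \citet{Schafer2021}.

\begin{lemma}[Gaussian minimizer]\label{lem:gauss}
Let $\pi=\cN(0,A^{-1})$, and let $A_v$ be the principal submatrix of $A$ on $D(v)$. Let $w_v=A_v^{-1}e_v/\sqrt{(A_v^{-1})_{vv}}$, padded with zeros. Then $\pi^\star=\cN(0,\sum_vw_vw_v^\top)$.
\end{lemma}

\begin{proof}
We use induction on $d$. Suppose first that $F$ has several components $B$, and let $\mu\in\cC_F$ have mean $m$. Up to a constant, $\kl{\mu}{\pi}$ equals $\frac12m^\top Am$ plus the sum over $B$ of the divergences of the centered marginals from $\cN(0,A_{BB}^{-1})$. The induction hypothesis applies to each term.

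Now suppose that $F$ is a tree with root $r$. The conditionals $\pi(\cdot\mid z_r)$ are translates of one Gaussian, whose precision is $A$ with row and column $r$ deleted. The optimal conditional divergence therefore does not depend on $z_r$. By the chain rule, $\pi^\star$ has the exact root marginal, and its conditionals are the corresponding translates of the minimizer for $F-r$. Finally, $\E_\pi[Z\mid Z_r]=Z_r\,A^{-1}e_r/(A^{-1})_{rr}$ has covariance $w_rw_r^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Let $F$ be the complete $b$-ary tree with $s\ge2$ levels and root $r$. For an internal vertex $v$, let $u_v$ be the indicator of the leaves below $v$, scaled to unit length. Define $g_r=u_r$, and $g_v=u_v-b^{-1/2}u_{\pa(v)}$ for the other internal vertices, where $\pa(v)$ is the parent of $v$. For $a,t>0$, set
\[
A=I+\sum_{v\text{ internal}}(ae_v-tg_v)(ae_v-tg_v)^\top.
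\]

If the children of $p$ are internal, summing over them gives $\sum_vg_vg_v^\top=\sum_vu_vu_v^\top-u_pu_p^\top$. By telescoping, $\Pi:=\sum_{v\text{ internal}}g_vg_v^\top$ equals the sum of $u_vu_v^\top$ over the last internal level. Thus $\Pi$ is an orthogonal projection that fixes every $u_v$, and $\Pi_{ii}=1/b$ for each leaf $i$. By Cauchy--Schwarz, $I\preceq A\preceq(1+a^2+t^2)\,I$.

Fix an internal vertex $v$. The restriction of $g_v$ to $D(v)$ is $\theta_vu_v$, where $\theta_r=1$ and $\theta_v=\theta:=1-1/b$ otherwise. For every internal strict descendant $v'$ of $v$, we have $\langle g_{v'},u_v\rangle=0$. It follows that $A_v$ preserves the span of the orthonormal pair $(e_v,u_v)$, and acts on it by the matrix
\[
\begin{pmatrix}1+a^2&-at\theta_v\\-at\theta_v&1+t^2\end{pmatrix}.
\]
So $w_v$ lies in this span. Inverting the matrix and using $\theta_v\ge\theta$ gives
\[
\langle w_v,u_v\rangle^2\ge\lambda:=\frac{a^2t^2\theta^2}{(1+t^2)\,\bigl[(1+a^2)(1+t^2)-a^2t^2\theta^2\bigr]}\,.
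\]
We have $\langle w_v,u_r\rangle=\langle w_v,u_v\rangle\langle u_v,u_r\rangle$, and the numbers $\langle u_v,u_r\rangle^2$ sum to one over each internal level. For a leaf $i$, we have $w_i=e_i/\sqrt{1+t^2/b}$. Lemma~\ref{lem:gauss} now yields
\begin{equation}\label{eq:inflation}
\Var_{\pi^\star}\langle u_r,Z\rangle\ge\frac1{1+t^2/b}+(s-1)\,\lambda\,.
\end{equation}

For (ii), choose $t^2=\sqrt\kappa-1$ and $a^2=\kappa-\sqrt\kappa$. Then $1+a^2+t^2=\kappa$, and $\lambda\to(1-\kappa^{-1/2})^2$ as $b\to\infty$.

For (i), take $b=2$. The same parameters make \eqref{eq:inflation} at least $c_\kappa s$ for some $c_\kappa\in(0,1]$. For $\kappa=10$, choose instead $t^2=1$ and $a^2=8$. Then \eqref{eq:inflation} equals $2/3+(s-1)/16\ge s/16$.

Finally, let $F$ be any forest with $s(F)=s\ge2$. A lowest vertex with Strahler number $s$ has two children with number $s-1$. Recursing into their subtrees gives a set of vertices on which the ancestor relation is that of the complete binary tree with $s$ levels. Lemma~\ref{lem:induced} and uniqueness transfer the example to $F$. If $s(F)=1$, take $A=I$.
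\end{proof}

\section{Proofs from Section~\ref{sec:lsi}}\label{app:lsi}

\begin{proof}[Proof of Lemma~\ref{lem:lowtemp}]
Assume without loss of generality that $\min V^\infty=0$. Let $\mu_k$ be the star minimizer for $R_k^2V^{(k)}$. By scaling, $\CLS(\mu_k)\le C/R_k^2$. Write \eqref{eq:star-density} for $\mu_k$ as $\mu_k\propto e^{-R_k^2J_k}$, so that $J_k$ is built from averages of $V^{(k)}$ under the conditionals $q^{(k)}(\cdot\mid x)$ of $\mu_k$.

\emph{Convergence of $J_k$.} Let $m_k(x)$ minimize $V^{(k)}(x,\cdot)$. Contract $q^{(k)}(\cdot\mid x)$ toward $m_k(x)$ by the factor $1-t$. This keeps it a product measure and raises $\int q\log q$ by $-n\log(1-t)$. By $\alpha$-convexity, it lowers $V^{(k)}(x,y)$ by at least $\frac{\alpha t}2|y-m_k(x)|^2$. Using optimality and letting $t\downarrow0$, we obtain
\[
\int|y-m_k(x)|^2\,q^{(k)}(\dd y\mid x)\le\frac{2n}{\alpha R_k^2}\,.
\]
Let $(x_k,y_k)\to(x,y)$. Locally uniform convergence and $\alpha$-convexity give $m_k(x_k)\to m(x)$. Hence $q^{(k)}(\cdot\mid x_k)\to\delta_{m(x)}$ in $\cW_2$. The quadratic bound on $V^{(k)}$ provides uniform integrability, so $J_k(x_k,y_k)\to J(x,y)$. Thus $J$ is continuous and $J_k\to J$ locally uniformly. Since $J$ vanishes at the minimizer of $V^\infty$, it follows that $\log\int e^{-R_k^2J_k}\ge-o(R_k^2)$.

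\emph{Test functions.} Let $B$ be a closed ball around $z_0$ on which $J$ is $C^1$. Let $0\le\chi\le1$ be a Lipschitz function supported in $B$ and equal to one near $z_0$. Put
\[
\varphi(z)=J(z)-|z-z_0|^2,\qquad f_k=\chi\,e^{R_k^2\varphi/2},\qquad\omega_k=e^{R_k^2(\varphi-J_k)}.
\]
Uniformly on $B$, we have $\omega_k=\exp(-R_k^2(|z-z_0|^2+o(1)))$. Hence $\int\chi^2\omega_k=e^{o(R_k^2)}$, while the integral of $\omega_k$ over $B$ minus any neighborhood of $z_0$ is exponentially small in $R_k^2$. Therefore
\begin{align*}
\frac{\Ent_{\mu_k}f_k^2}{\E_{\mu_k}f_k^2}
&=\frac{\int\chi^2\omega_k\,(R_k^2\varphi+\log\chi^2)}{\int\chi^2\omega_k}-\log\int\chi^2\omega_k+\log\int e^{-R_k^2J_k}
\ge R_k^2\,\bigl(J(z_0)-o(1)\bigr)\,,\\
\frac{\E_{\mu_k}|\nabla f_k|^2}{\E_{\mu_k}f_k^2}
&=\frac{\int|\nabla\chi+\frac12R_k^2\chi\nabla\varphi|^2\,\omega_k}{\int\chi^2\omega_k}
=\frac{R_k^4}{4}\,\bigl(|\nabla J(z_0)|^2+o(1)\bigr)\,.
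\end{align*}
Insert these into the log-Sobolev inequality and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolsi}]
\emph{The potential.} Let $\psi(t)=t_+^3/(1+t_+)^2$. For $t\ge0$,
\[
\psi'(t)=\frac{t^2(t+3)}{(1+t)^3}\,,\qquad\psi''(t)=\frac{6t}{(1+t)^4}\,.
\]
Thus $\psi$ is $C^2$ and convex, $0\le\psi(t)\le t_+$, and $\psi'(t)/\psi''(t)\to0$ as $t\downarrow0$. Let $R_j=2^{j^2}$. Choose integers $1\le K_j\le j$ so that every positive integer occurs infinitely often. Define
\[
V_0=\frac{x^2+y_1^2+(y_1-y_2)^2}{2}\,,\qquad
V=V_0+\sum_{j\ge1}R_j^2\,\psi\Bigl(\frac{K_j(x-R_j)-y_1}{R_j}\Bigr)\,.
\]
The $j$th summand vanishes unless $R_j<|x|+|y_1|$, and it is at most $R_j\,(j\,(x-R_j)_++|y_1|)$. So the sum is locally finite and has polynomial growth. Since $\nabla^2V_0\succeq\frac13I$, the potential $V$ is $C^2$ and $\frac13$-convex. Theorem~\ref{thm:talagrand} gives $\CT(\pi^\star)\le6$.

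\emph{Its limits.} Let $V^{(k)}=R_k^{-2}\,V(R_k\,\cdot)$. This has the same form as $V$, with $r_j=R_j/R_k$ in place of $R_j$. The terms with $j<k$ sum to at most $k^2r_{k-1}(|x|+|y_1|)$, and $k^2r_{k-1}\to0$. Suppose that $|x|\le r_{k+1}/2$. Then a term with $j>k$ vanishes unless $r_j\le2|y_1|$, and it is at most $r_j|y_1|$. These terms sum to at most $4y_1^2$, and they vanish on any fixed compact set for large $k$. Hence, for each integer $K\ge1$, Lemma~\ref{lem:lowtemp} applies along the indices with $K_k=K$, with
\[
V^\infty=V_0+\psi\bigl(K(x-1)-y_1\bigr)\,,\qquad\min V^\infty=0\,.
\]
All the star minimizers in that lemma equal $\pi^\star$, because $R_k^2\,V^{(k)}(\cdot/R_k)=V$.

\emph{The contradiction.} Suppose that $C=\CLS(\pi^\star)<\infty$. Both coordinates of the conditional mode of $V^\infty$ equal the solution $m(x)$ of $m=\psi'(K(x-1)-m)$. This function is $C^1$ by the implicit function theorem, and
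\[
J(x,y_1,y_2)=V^\infty\bigl(x,y_1,m(x)\bigr)+\tfrac12\bigl(y_2-m(x)\bigr)^2.
\]
Fix $t>0$ and take $x=1+(t+\psi'(t))/K$. Then $m(x)=\psi'(t)$ and $m'(x)=K\psi''(t)/(1+\psi''(t))$. At the point $z_0=(x,m(x),m(x)+\theta)$,
\[
\nabla J(z_0)=\bigl(x+K\psi'(t)-\theta\,m'(x),\ 0,\ \theta\bigr)\,.
\]
The first component vanishes for
\[
\theta=\Bigl(\frac xK+\psi'(t)\Bigr)\,\frac{1+\psi''(t)}{\psi''(t)}\,.
\]
Since $J(z_0)\ge x^2/2\ge1/2$, Lemma~\ref{lem:lowtemp} gives $1\le C\theta^2$. But $\theta\to0$ if we let $K\to\infty$ and then $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi-linear}]
\emph{Lower bound.} Put $a=(\kappa-1)n/(2\kappa)$, let $\mathcal K$ be the convex set $\{(x,y):x+|y|\le a+1\}$, and define
\[
V^\infty(z)=\frac\kappa2\,|z|^2-\frac{\kappa-1}{2}\,\dist(z,\mathcal K)^2.
\]
The function $\frac12\dist(\cdot,\mathcal K)^2$ is convex and has a $1$-Lipschitz gradient. So the mollifications $V^{(k)}$ of $V^\infty$ at scale $1/k$ satisfy $I\preceq\nabla^2V^{(k)}\preceq\kappa I$. The rescalings $k^2V^{(k)}(\cdot/k)$ satisfy the same bounds, and Lemma~\ref{lem:lowtemp} applies with $R_k=k$.

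We have $\min V^\infty=V^\infty(0)=0$, and $m\equiv0$ by symmetry. For $x<a+1$, the distance from $z$ to $\mathcal K$ is $(x+|y|-a-1)_+/\sqrt2$. On this region,
\[
J(x,y)=\frac\kappa2\,|z|^2-\frac{\kappa-1}{4}\sum_{i=1}^n\bigl(x+|y_i|-a-1\bigr)_+^2\,.
\]
At $z_0=(a,2,\dots,2)$, we have $\partial_xJ=\kappa a-(\kappa-1)n/2=0$ and $0\le\partial_{y_i}J\le2\kappa$. Also $J(z_0)\ge\kappa a^2/2$. Hence
\[
\sup_V\CLS(\pi^\star)\ge\frac{\kappa a^2}{4\kappa^2n}=\frac{(\kappa-1)^2}{16\kappa^3}\,n\,.
\]

\emph{Upper bound.} As in the proof of Lemma~\ref{lem:growth}, $\Lambda(x)$ is the minimum of $\int(V(x,S)-\sum_i\log S_i')\,\dd\rho$ over coordinatewise admissible maps $S$. After subtracting $x^2/2$, this expression is jointly convex in $(x,S)$. So $\Lambda$ is $1$-convex, as is each $\widehat V_i(x,\cdot)$. By \citet{Caffarelli2000}, the increasing maps from $\cN(0,1)$ to the root marginal and to each $q_i(\cdot\mid x)$ are $1$-Lipschitz.

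Next, fix $x,x'$ and write $q=q(\cdot\mid x)$ and $q'=q(\cdot\mid x')$. Apply Lemma~\ref{lem:growth} to the two mean-field problems and add the results. This gives
\[
\cW_2^2(q,q')\le\int\bigl(V(x,\cdot)-V(x',\cdot)\bigr)\,\dd(q'-q)\le\kappa\,|x-x'|\,\cW_2(q,q')\,,
\]
which recovers a stability bound of \citet{Sheng2025Stability}. It follows that, for all $y_i$,
\[
|\partial_{y_i}\widehat V_i(x,y_i)-\partial_{y_i}\widehat V_i(x',y_i)|\le\kappa\,\bigl(|x-x'|+\cW_2(q,q')\bigr)\le\delta:=2\kappa^2\,|x-x'|\,.
\]
By $1$-convexity, $\partial_{y_i}\widehat V_i(x,y_i+\delta)\ge\partial_{y_i}\widehat V_i(x',y_i)$. So the likelihood ratio $q_i(\cdot+\delta\mid x)/q_i(\cdot\mid x')$ is nonincreasing, and the same holds with $x$ and $x'$ exchanged. Corresponding quantiles of the two laws therefore differ by at most $\delta$. (This is the one-dimensional case of an inequality of \citealp{Khudiakova2025}.)

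Thus each of the $n$ leaf components of $T^\star$ is $2\kappa^2$-Lipschitz in the root, and $T^\star$ is $(1+2\kappa^2\sqrt n)$-Lipschitz. Consequently $\CLS(\pi^\star)\le(1+2\kappa^2\sqrt n)^2\le9\kappa^4n$.
\end{proof}

\section{Proofs from Section~\ref{sec:beyond}}\label{app:beyond}

We use three elementary entropy bounds. Let $S$ be a real random variable, $R$ any random variable, $\phi$ a measurable function, and $\tau>0$. Then
\begin{align}
h(S\mid R)&\le\tfrac12\log(2\pi\tau^2)+\frac{\E(S-\phi(R))^2}{2\tau^2}\,,\label{eq:ent-cont}\\
H\bigl(\lfloor S/\tau\rfloor\bigm|R\bigr)&\le\frac{2\,\E(S-\phi(R))^2}{\tau^2}+3\,.\label{eq:ent-disc}
\end{align}
Both follow from nonnegativity of relative entropy. For \eqref{eq:ent-disc}, compare the integer $\lfloor S/\tau\rfloor-\lfloor\phi(R)/\tau\rfloor$ with the law proportional to $e^{-k^2}$. Third, let $Q$ be discrete with conditional mass function $p(\cdot\mid R)$. For $L>1$, Markov's inequality gives
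\begin{equation}\label{eq:ent-markov}
\Prob\bigl(p(Q\mid R)<1/L\bigr)\le\frac{H(Q\mid R)}{\log L}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:p4c4}]
Name the coordinates so that the path is $W-X-Y-U$ and the cycle is $W-X-U-Y-W$. Put $\Xi=(X,Y)$. In both graphs, $W$ and $U$ are independent given $\Xi$ under every $\mu\in\cC_G$. Let $\delta=1/N$ for an integer $N\ge2$, and let $0<\epsilon\le\delta$. We take
\[
V=V^\circ+\frac{(u-w)^2}{2\epsilon^2}\,,\qquad
V^\circ=\begin{cases}
\dfrac{w^2}{2}+\dfrac{(x-w)^2+(y-w)^2}{2\delta^2}&\text{for }P_4\,,\\[2ex]
\dfrac{x^2+y^2}{2}+\dfrac{(w-x-y)^2}{2\delta^2}&\text{for }C_4\,.
\end{cases}
\]
Both Gaussians have covariance with trace at most $9$. Dividing all coordinates by $3$ gives $\Cov(\pi)\preceq I$ and divides Poincar\'e constants by $9$. It therefore suffices to treat the unscaled posteriors.

Up to an additive constant, the objective is $\cF(\mu)=\E_\mu V-h(\mu)+2\log\epsilon$. When it is finite, $\mu$ has finite second moments and all of its marginals have finite entropy. By the chain rule,
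\[
h(\mu)=h(\Xi)+h(W\mid\Xi)+h(U\mid W)-I(U;\Xi\mid W)\,.
\]
Let $\sigma^2=\E(U-W)^2/\epsilon^2$. Apply \eqref{eq:ent-cont} with $\tau=2\epsilon$ to $h(U\mid W)$ and to $h(W\mid\Xi)=h(W\mid\Xi,U)$. This yields
\begin{equation}\label{eq:F-lower}
\cF(\mu)\ge\E V^\circ-h(\Xi)+I(U;\Xi\mid W)+\frac{\sigma^2}{4}-\log(8\pi)\,.
\end{equation}
From now on, $\mu$ is within $\Delta$ of the infimum. All estimates are uniform over such $\mu$.

\medskip\noindent\textbf{The path.}
We first bound the infimum. Draw $j$ uniformly from $\{0,\dots,N-1\}$. Given $j$, draw the four coordinates independently, with $X,Y$ uniform on $j\delta+[0,\delta)$ and $W,U$ uniform on $j\delta+[0,\epsilon)$. Each coordinate determines $j$, so this law belongs to $\cC_{P_4}$. It has $V\le2$ and entropy $\log\delta+2\log\epsilon$. Hence
\begin{equation}\label{eq:p4-upper}
\cF(\mu)\le\log N+2+\Delta\,.
\end{equation}

Let $v=\Var W$. We have $\E(X-\E W)^2\le2\,\E(X-W)^2+2v$. So \eqref{eq:ent-cont} with $\tau^2=2(\delta^2+v)$ gives
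\[
h(X)\le\tfrac12\log\bigl(4\pi(\delta^2+v)\bigr)+\frac{\E(X-W)^2}{2\delta^2}+\frac12\,,
\]
and likewise for $Y$. Since $h(\Xi)=h(X)+h(Y)-I(X;Y)$, inequality \eqref{eq:F-lower} implies
\begin{equation}\label{eq:p4-lower}
\cF(\mu)\ge\frac v2-\log(\delta^2+v)+I(X;Y)+\frac{\sigma^2}{4}-7\,.
\end{equation}
Fix $N\ge2e^{\Delta+9}$. Comparing \eqref{eq:p4-upper} with \eqref{eq:p4-lower} gives $\delta^2+v\ge e^{-\Delta-9}/N\ge2\delta^2$, so $v\ge\delta^2$. Because $v/2-\log(1+v)\ge-1$, the same comparison bounds $I(X;Y)$ and $\sigma^2$ independently of $\epsilon$.

Let $Q=\lfloor W/\epsilon\rfloor$. By data processing along the path and by \eqref{eq:ent-disc},
\[
H(Q)=I(Q;U)+H(Q\mid U)\le I(X;Y)+2\sigma^2+3\le C\,,
\]
where $C$ does not depend on $\epsilon$. Let $E$ be the union of the intervals $[k\epsilon,(k+1)\epsilon)$ in which $W$ falls with probability at least $\sqrt\epsilon$. Then $\Leb(E)\le\sqrt\epsilon$, and \eqref{eq:ent-markov} gives $\Prob(W\notin E)\le2C/\log(1/\epsilon)$. For $\epsilon<\delta^2$, the Lipschitz function $f=w-\Leb(E\cap(-\infty,w])$ satisfies
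\[
\Var_\mu f\ge(\delta-\sqrt\epsilon)^2\,,\qquad\E_\mu|\nabla f|^2=\Prob(W\notin E)\,.
\]
Hence $\CP(\mu)\to\infty$ as $\epsilon\downarrow0$.

\medskip\noindent\textbf{The cycle.}
Take $\epsilon=\delta^2$; we will let $N\to\infty$. To bound the infimum, draw $\Xi$ uniformly from $[0,1)^2$, and set $i=\lfloor X/\delta\rfloor$ and $j=\lfloor Y/\delta\rfloor$. Given $\Xi$, draw $W$ and $U$ independently and uniformly from $(i+j)\delta+i\epsilon+[0,\epsilon)$. These $N^2$ intervals are disjoint, so each of $W$ and $U$ encodes the pair $(i,j)$. The law is uniform on the set where both codes agree with $X$ on $i$ and with $Y$ on $j$. These are four edge constraints, so the law belongs to $\cC_{C_4}$. It has $V\le4$ and entropy $2\log\epsilon$. Hence $\cF(\mu)\le4+\Delta$.

Below, $c$ and $C$ are positive constants that depend only on $\Delta$. By \eqref{eq:F-lower},
\begin{equation}\label{eq:c4-bounds}
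\kl{\mu_\Xi}{\cN(0,I_2)}\le C\,,\qquad\E(W-X-Y)^2\le C\delta^2\,,\qquad I(U;\Xi\mid W)\le C\,.
\end{equation}
The first bound implies $\E|\Xi|^2\le C$, and hence $\E W^2\le C$. By data processing, it also implies
\begin{equation}\label{eq:c4-diffuse}
\Var(X+Y)\ge c\,,\qquad\Prob(\Xi\in B)\le\frac{C}{\log(1/\Leb(B))}\quad\text{if }\Leb(B)<1\,.
\end{equation}

On the cycle, $X$ and $Y$ are independent given $(W,U)$. Therefore
\[
\E\Var(X\mid W,U)+\E\Var(Y\mid W,U)=\E\Var(X+Y\mid W,U)\le C\delta^2\,.
\]
Let $Q$ be the square of the grid $\delta\mathbb Z^2$ that contains $\Xi$. Then $H(Q\mid W,U)\le C$ by \eqref{eq:ent-disc}. Together with \eqref{eq:c4-bounds}, this gives
\[
H(Q\mid W)\le H(Q\mid W,U)+I(U;\Xi\mid W)\le C\,.
\]

Put $L=\delta^{-1/8}$. For each square $q$, define
\[
E_q=\bigl\{w\in[-L,L]:\Prob(Q=q\mid W=w)\ge1/L\bigr\}\,.
\]
Each $w$ lies in at most $L$ of these sets, so $\sum_q\Leb(E_q)\le2L^2$. Call $q$ \emph{light} if $\Leb(E_q)\le\delta^{3/2}$. The squares that are not light have total area at most $2L^2\delta^{-3/2}\delta^2=2\delta^{1/4}$. Consider the event
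\[
\Omega=\{Q\text{ is light and }W\in E_Q\}\,.
\]
By \eqref{eq:c4-diffuse}, \eqref{eq:ent-markov} and the bound on $\E W^2$, we have $\Prob(\Omega)\to1$ as $\delta\to0$.

For $p\in\R^2$, let $\chi(p,w)$ be the maximum of $(1-\dist(p,q)/\delta)_+$ over the light squares $q$ with $w\in E_q$, and let it be zero if there are none. Define
\[
g(p,w)=\int_{-\infty}^w\chi(p,w')\,\dd w'\,,\qquad f=w-g\bigl((x,y),w\bigr)\,.
\]
When $p$ lies in a given closed square, only that square and its eight neighbors contribute to $\chi$. So $0\le g\le9\delta^{3/2}$, and $g$ is $9\delta^{1/2}$-Lipschitz in $p$. Moreover, $\partial_wf=1-\chi\in[0,1]$ almost everywhere, and $\chi(\Xi,W)=1$ on $\Omega$. Since $\mu$ has a density,
\[
\E_\mu|\nabla f|^2\le\Prob(\Omega^c)+81\delta\longrightarrow0\,.
\]
On the other hand, $\|f-(X+Y)\|_{L^2(\mu)}\to0$ by \eqref{eq:c4-bounds}. So $\Var_\mu f\ge c/2$ for small $\delta$, by \eqref{eq:c4-diffuse}. Hence $\CP(\mu)\to\infty$.
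\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
The standard Gaussian shows that $1\le\mathsf P(G)\le\mathsf T(G)\le\mathsf L(G)$. Taking marginals does not increase $\CP$, $\CT$ or $\CLS$. By Lemma~\ref{lem:induced}, each of $\mathsf P,\mathsf T,\mathsf L$ is therefore at least as large for $G$ as for any induced subgraph.

In case (i), $G$ is a disjoint union of cliques, and $\pi^\star$ is a product over them. The family on a single clique contains every density. By Lemma~\ref{lem:subtree}, each factor of $\pi^\star$ is therefore $\alpha$-log-concave. Thus $\CLS(\pi^\star)\le1/\alpha$.

In case (ii), the bounds on $\mathsf P(G)$ and $\mathsf T(G)$ follow from Theorems~\ref{thm:talagrand} and~\ref{thm:gaussian}. Since $P_3$ is the star with two leaves, Theorem~\ref{thm:nolsi} gives $\mathsf L(G)\ge\mathsf L(P_3)=\infty$.

In case (iii), Theorem~\ref{thm:p4c4} gives $\mathsf P(P_4)=\mathsf P(C_4)=\infty$, and so $\mathsf P(G)=\infty$.
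\end{proof}

\end{document}
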